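# Optimal Trade-offs between Policy Administration Cost and Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Fong model the upkeep of a domain-based access control policy as active learning. For $n$ entities, $m$ protection domains and $k$ access rights, their Conservative Learner issues at most $k+(n-1)(m-1)$ connection queries and commits at most $k(2n+1)(m-1)$ errors. We remove the factor $m$ from the error bound. Given $m$, our randomized learner issues at most $km^2+(n-1)(m-1)$ connection queries and commits $O(kn)$ errors, both in expectation. For large $n$, the leading term of the cost is exactly optimal and the error bound is optimal up to a constant. Randomization is necessary: a deterministic learner with $o(n^2/m)$ queries commits $\Omega(kmn)$ errors. We also determine the optimal number of errors, up to constant factors, for every query budget outside windows around three thresholds.

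## 1 Introduction

When an organization acquires a user or a device, someone must decide what the newcomer may access and who may access it. An administrator can settle each permission by deliberation, or can deploy a plausible policy and repair it afterwards. The first course costs effort. The second causes wrong authorization decisions.

Zhang and Fong [13] made both quantities measurable. Their administrator is a learner, each act of deliberation is a *connection query*, and each wrong decision of a deployed policy is an *error*. Deliberating on everything takes $kn^2$ queries. Their main result is that a Conservative Learner, which presumes that each newcomer fits an existing domain, incurs at most

$$k+(n-1)(m-1)\ \text{ queries}\qquad\text{and}\qquad k(2n+1)(m-1)\ \text{ errors}.\tag{1}$$

They prove no lower bounds, and we know of no later improvement of (1).

The error bound in (1) allows an entire row and column of the access control matrix to be wrong whenever a new domain appears. Random checks can expose such a newcomer before the policy is deployed, but two difficulties remain. Examining every exposed newcomer in full may take on the order of $kmn$ queries. The checks themselves must also be paid for. We handle the first difficulty by discovering only how the newcomer splits the existing domains. We handle the second with queries saved in earlier rounds.

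Our contributions are these.

1. **An error bound independent of the number of domains.** Given an upper bound $m$, our *Skeptical Learner* incurs in expectation at most
$$km^2+(n-1)(m-1)\ \text{ queries}\qquad\text{and}\qquad \min\{432,\,2(m-1)\}\cdot kn\ \text{ errors}$$
(Theorem 5.6). The extra cost over (1) does not grow with $n$. Without knowing $m$, the learner can divide the error bound in (1) by any integer $s$, at a further cost of $\frac32(s-1)$ queries per entity (Theorem 5.5).
2. **A separation from all deterministic strategies.** With $o(n^2/m)$ queries, a deterministic learner cannot improve the error bound in (1) by more than a factor $3+o(1)$ (Theorem 4.1).
3. **The optimal trade-off.** We prove matching bounds on the errors attainable with $Q$ queries (Theorem 6.3). In particular, fix $k$ and $m\ge3$ and let $n$ grow. A budget of $(1-\varepsilon)(m-1)n$ forces $\Omega(n^2)$ errors. For budgets from $(m-1)n+2km^2$ to $kn^2/51$, the optimum is $\Theta(kmn^2/Q)$.

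§2 recalls the model, and §3 recasts a round of learning as a prediction problem. §4 treats deterministic learners. §5 presents the Skeptical Learner, and §6 proves its optimality. §7 discusses earlier work and the ideas we borrow from it. §8 concludes.

## 2 Policy Administration as Active Learning: A Review

The definitions and facts in this section are from [13, 14].

**Digraphs and policies.** Let $\Sigma$ be a set of $k$ access rights. A *digraph* $G$ has edges $E(G)\subseteq V(G)\times\Sigma\times V(G)$. A triple $(u,a,v)$ is a *request*, and the edges are the requests that ought to be granted. A *domain-based policy* is a pair $(H,\pi)$, with $H$ a digraph and $\pi:V(G)\to V(H)$. It grants $(u,a,v)$ iff $(\pi(u),a,\pi(v))\in E(H)$. An *error* is a request on which the policy disagrees with $G$.

**Classes.** Vertices $u,v$ are *indistinguishable* in $G$ if, for all $a\in\Sigma$ and $z\in V(G)$,
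$$(u,a,z)\in E(G)\iff(v,a,z)\in E(G),\qquad (z,a,u)\in E(G)\iff(z,a,v)\in E(G).$$
This is an equivalence relation, whose classes we call the *classes* of $G$. A finite digraph is *irreducible* if all its classes are singletons. For any finite digraph, the polynomial-time algorithm Summarize returns an error-free policy $(H,\pi)$ with $H$ irreducible and $\pi$ surjective.

**Queries.** A teacher holds a countably infinite digraph $G$ and answers three kinds of query.

- NVQ() returns a new vertex. The $t$-th call returns $u_t$ and opens *round* $t$. Put $U_t=\{u_1,\dots,u_t\}$ and $G_t=G[U_t]$.
- CNQ$(u,a,v)$, for $u,v\in U_t$, reports whether $(u,a,v)$ is an edge.
- HTQ$(H,\pi)$ returns all errors of $(H,\pi)$ on $G_t$.

A learner is *successful* if it meets two criteria. **SC-1** requires an irreducible $H$ and a surjective $\pi$ in every HTQ. **SC-2** requires an error-free HTQ in every round. The *administration cost* is the number of CNQs, and the number of errors is the total size of the sets returned by HTQs. Below, "query" means CNQ.

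**Evolution of classes** [13, Propositions 5.2 and 5.3]. Vertices distinguishable in $G_{t-1}$ remain so in $G_t$. If $u_t$ is indistinguishable in $G_t$ from an earlier vertex, then it joins that vertex's class and no other class changes. Otherwise $u_t$ is called *novel*.

Let $m_t$ be the number of classes of $G_t$, and let $\Delta_t=m_t-m_{t-1}$ for $t\ge2$. Thus $u_t$ is novel iff $\Delta_t\ge1$. In that case $U_{t-1}$ is the union of $m_t-1$ classes of $G_t$.

## 3 Rounds as Prediction Problems

We let the learner toss coins, but require it to be successful in every run. An *instance* is a digraph together with the teacher's rule for choosing the next vertex. The rule may depend on the whole interaction so far, but not on future coins. An *$(n,m)$-instance* is one in which $m_n\le m$ always holds. Costs and errors are counted over the first $n$ rounds. Logarithms written $\log$ are binary.

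Let $R_t$ be the set of requests on $U_t$ that involve $u_t$, and let $N_t=|R_t|=k(2t-1)$. The *profile* $x_t\in\{0,1\}^{R_t}$ records which of them are edges. A *mode* $\alpha$ is one of the $2k$ symbols $+a,-a$ with $a\in\Sigma$. For $v\in U_{t-1}$, we write $x_t(+a,v)$ for the bit of $(u_t,a,v)$ and $x_t(-a,v)$ for the bit of $(v,a,u_t)$. The other $k$ bits belong to the *loops* $(u_t,a,u_t)$.

Each class $C$ of $G_{t-1}$ has a *template* in $\{0,1\}^{R_t}$. To obtain it, replace $u_t$ in each request by a member $w$ of $C$ and look up the result in $G_{t-1}$. The choice of $w$ does not matter, and different classes have different templates. If $u_t$ is not novel, then $x_t$ is the template of the class it joins.

Suppose the learner knows $G_{t-1}$ and has a *guess* $y\in\{0,1\}^{R_t}$. The procedure Release$(y)$ has two steps.

1. Extend $G_{t-1}$ by a vertex $u_t$ with profile $y$, apply Summarize, and submit the policy to HTQ.
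2. Flip the bits reported as errors, apply Summarize again, and submit the new policy to HTQ.

**Proposition 3.1.** *Release$(y)$ satisfies SC-1 and SC-2, issues no CNQ, and leaves the learner knowing $G_t$. Its number of errors is the Hamming distance between $y$ and $x_t$.*

*Proof.* Both policies come from Summarize, so SC-1 holds. The first agrees with $G_{t-1}$ on old requests and with $y$ on $R_t$. Its errors are therefore exactly the positions where $y\ne x_t$. Flipping them yields $G_t$, so the second policy has no errors. ∎

Conversely, the first HTQ of any learner in round $t$ decides every request in $R_t$. We call this vector of decisions the learner's guess. Our lower bounds count only the errors of these guesses.

## 4 Deterministic Learners

We first show that deterministic checking, even at great expense, cannot do much better than the Conservative Learner.

**Theorem 4.1.** *Let $n\ge m\ge3$ and $d=\lfloor(m-1)/2\rfloor$. Suppose a successful deterministic learner issues at most $Q$ queries on every $(n,m)$-instance. Then on some $(n,m)$-instance it commits at least*
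$$2kd\left(n-4\left\lceil\sqrt{d(Q+n)}\,\right\rceil\right)\quad\text{errors.}$$

*Proof.* Put $\ell=\lceil\sqrt{d(Q+n)}\rceil\ge d$. We may assume $4\ell<n$. Make the first $n-3\ell$ vertices mutually nonadjacent and loopless, and let $S$ initially be the set of these vertices.

Before each of the remaining $3\ell$ rounds, simulate the learner on the all-zero profile up to its first HTQ. Call the round *special* if all of the following hold:

- fewer than $d$ earlier rounds were special;
- the simulation makes at most $Q/\ell$ queries in $R_t$;
- the simulated guess has at most $2kdn/\ell$ ones.

In a special round, remove from $S$ every vertex occurring in those queries. Then join $u_t$ to the remaining members of $S$, in both directions and with all rights. The learner receives the same answers as in the simulation, so it makes the same guess. In other rounds use the all-zero profile. All vertices after $u_n$ are isolated.

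The successive values of $S$ are nested. Hence the neighbours of special vertices form at most $d$ classes. The special vertices form at most $d$ more, and the isolated vertices form at most one. This is therefore an $(n,m)$-instance.

Suppose fewer than $d$ rounds are special. Then at least $2\ell$ of the last $3\ell$ rounds are not special, and at most $\ell$ of them have more than $Q/\ell$ queries. Each of the others has more than $2kdn/\ell$ errors, for a total of at least $2kdn$.

Suppose instead that $d$ rounds are special. Throughout, $|S|\ge n-3\ell-dQ/\ell$. So each special round has at least
$$2k|S|-2kdn/\ell\ \ge\ 2k\bigl(n-3\ell-d(Q+n)/\ell\bigr)\ \ge\ 2k(n-4\ell)$$
errors. ∎

If $m=o(n)$ and $Q=o(n^2/m)$, the bound is $(2-o(1))kdn$. Since $m-1\le3d$, the error bound in (1) is within a factor $3+o(1)$ of it.

## 5 Skeptical Learner

The Skeptical Learner works in two phases. Phase I classifies the new vertex and tests the classification on random requests. If every template is refuted, the vertex must be novel. Phase II then looks for classes that the vertex splits, and predicts its profile from one random member of each resulting part.

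The parameters are a threshold $\theta\in[0,\frac12]$ and positive integers $s_t,r_t$, fixed before round $t$ begins. Let $K$ be a nonempty set of templates. A request is *contested* if each of its two values is taken by more than $\theta|K|$ members of $K$. The procedure Narrow$(K)$ repeatedly queries a contested request and deletes the templates that contradict the answer, until no request is contested. It never empties $K$. With $\theta=0$ it leaves a single template, as does the decision tree of [13]. We write $\operatorname{maj}K$ for the coordinatewise majority of $K$, with ties resolved as $0$.

In round 1 the learner queries the $k$ loops and releases the answers. Later rounds follow Algorithm 1, in which all random choices are uniform and use fresh coins.

**Algorithm 1: Round $t\ge2$ of the Skeptical Learner.**

```
    Phase I
 1  u_t = NVQ();  K = the set of all templates;  Narrow(K)
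 2  draw σ from {0, ..., s_t − 1}
 3  repeat σ times:
 4      query a random request in R_t, and delete from K
            the templates that contradict the answer          (spot check)
 5      if K is empty, go to line 8
 6      Narrow(K)
 7  Release(maj K), and end the round

    Phase II
 8  let the cells be the classes of G_{t−1};  draw ρ from {0, ..., r_t − 1}
 9  repeat ρ times:
10      draw a mode α, a vertex v from U_{t−1},
            and a vertex v' from the cell C that contains v
11      query x_t(α,v) and x_t(α,v')                          (pair test)
12      if they differ, query x_t(α,z) for all z in C, and
            split C into two cells by the answers             (splitting)
13  for each cell C, draw z from C, and for each mode α:
        query x_t(α,z);  set y(α,v) = x_t(α,z) for all v in C (completion)
14  query the k loops and copy the answers into y             (completion)
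15  Release(y)
```

### 5.1 Successful Learning

**Theorem 5.1.** *For every choice of parameters, the Skeptical Learner is successful in every run.*

*Proof.* Each query of Narrow deletes a template, so every round terminates. The only HTQs of a round are those of its one call to Release. The claim follows from Proposition 3.1 by induction on $t$. ∎

### 5.2 Errors in One Round

The numbers $\sigma$ and $\rho$ are random so that we can use the following standard observation (cf. [9]). Consider a sequence of random tests, of which at most $F$ fail in any run. Let $p_i$ be the conditional probability that test $i+1$ fails, given the first $i$ tests. If $\sigma$ is uniform on $\{0,\dots,s-1\}$ and independent of the tests, then
$$\mathbb E[p_\sigma]=\frac1s\,\mathbb E[\text{number of failures among the first } s\text{ tests}]\le \frac Fs.\tag{2}$$

**Lemma 5.2.** *Let $t\ge2$. Condition on the first $t-1$ rounds and on $u_t$, and let $e_t$ be the expected number of errors in round $t$.*

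(a) *If $\theta=0$ and $r_t=s_t$, then $e_t\le N_t\Delta_t/s_t$.*

(b) *If $\theta>0$ and $m_{t-1}\le m$, then*
$$e_t\le \frac{N_t}{s_t}\left(1+\frac{\log m}{\log(1/\theta)}\right)+\frac{N_t\Delta_t}{r_t}.$$

*Proof.* The conditioning fixes $x_t$ and $\Delta_t$. We bound the errors on lines 7 and 15 separately.

*Line 7.* Imagine that the loop on line 3 runs indefinitely. A spot check *fails* if its answer contradicts the current $\operatorname{maj}K$. Once $K$ is empty, regard all later checks as passing. The number of errors on line 7 is then $N_tp_\sigma$. This includes the case in which line 7 is not reached, where both quantities are zero.

No request is contested just before a spot check. A failure therefore leaves at most $\theta|K|$ templates. If $\theta>0$, at most $\log m/\log(1/\theta)$ failures leave $K$ nonempty, and at most one more empties it. If $\theta=0$, the first failure empties $K$. This can happen only when $u_t$ is novel, because otherwise $x_t$ is a template and is never deleted. Now (2) gives the first term in (b). In case (a) it gives $N_t/s_t$ if $u_t$ is novel and $0$ if not.

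*Line 15.* Phase II is entered only when $u_t$ is novel. Condition on entering it, and say that a pair test *fails* if its two answers differ. For a given partition into cells, line 13 predicts $x_t(\alpha,v)$ from a uniform member of the cell of $v$. Summing over $\alpha$ and $v$, the expected number of errors is $2k(t-1)$ times the probability that one more pair test would fail.

Each failure adds a cell. Vertices in different cells are distinguishable in $G_t$, so there are never more than $m_t-1$ cells. There are $m_{t-1}$ initially, so at most $\Delta_t-1$ tests fail. By (2), line 15 contributes at most $N_t(\Delta_t-1)/r_t$.

Adding the two contributions proves both parts. ∎

### 5.3 Queries

We count the $k$ queries of round 1 as completion queries.

**Lemma 5.3.** *On an $(n,m)$-instance, the following hold in the first $n$ rounds.*

(a) *In round $t$, Narrow issues in total at most $m_{t-1}-1$ queries if $\theta=0$, and at most $(\ln m)/\theta$ if $\theta>0$.*

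(b) *Given the earlier rounds, the expected number of spot checks in round $t$ is at most $(s_t-1)/2$. Given also that Phase II is entered, the expected number of pair tests is $(r_t-1)/2$. Each pair test uses two queries.*

(c) *There are at most $km^2$ completion queries.*

*Proof.* Each query of Narrow deletes more than a fraction $\theta$ of $K$ and leaves $K$ nonempty, which gives (a). Part (b) follows from the distributions of $\sigma$ and $\rho$. Completion queries occur only in round 1 and in rounds with a novel vertex. Such a round has at most $2k(m_t-1)+k=k(2m_t-1)$ of them. These rounds have distinct values of $m_t$, and $\sum_{j\le m}k(2j-1)=km^2$. ∎

It remains to bound the cost of splitting. One split may query almost every vertex. However, few splits can have two large parts, and a split with a small part is unlikely to be triggered. As a result the cost grows only as the square root of the number of pair tests.

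**Lemma 5.4.** *Let $I$ be an interval of rounds ending no later than round $n'$, and condition on the rounds before $I$. If the expected number of pair tests in $I$ is at most $P$, then the expected number of splitting queries in $I$ is at most $n'\sqrt{8P}$.*

*Proof.* We may assume $P>0$. Fix $\mu>0$. Call a split *heavy* if both parts have at least $\mu$ vertices, and *light* otherwise.

*Heavy splits.* Follow the learner's partition from the start of the run. It consists of the cells during Phase II, and of the classes of the last fully known $G_t$ at other times. It changes only by refinement and by insertion of a new vertex. Define
$$\Phi=\sum_{C}\max\{|C|-\mu,\,0\},$$
where $C$ ranges over the parts. An insertion raises $\Phi$ by at most $1$. A refinement does not raise it, and a heavy split lowers it by exactly $\mu$. Since $\Phi$ starts at $0$ and stays nonnegative, there are at most $n'/\mu$ heavy splits by the end of round $n'$. They cost at most $n'^2/\mu$ queries.

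*Light splits.* Condition on the history before a pair test, and on its mode $\alpha$ and cell $C$. Let $j$ be the number of vertices of $C$ on which $x_t(\alpha,\cdot)$ takes its less frequent value. A light split requires $j<\mu$. The test fails with probability $2j(|C|-j)/|C|^2\le2j/|C|$, and the split then costs $|C|$ queries. So the expected cost of light splits is at most $2\mu$ per pair test.

The expected total is at most $n'^2/\mu+2\mu P$. Take $\mu=n'/\sqrt{2P}$. ∎

### 5.4 Administration Cost and Error Bound

We begin with parameter choices that need no knowledge of $n$ or $m$.

**Theorem 5.5.** *Let $\theta=0$. On every $(n,m)$-instance the following bounds hold in expectation.*

(a) *With $s_t=r_t=s$, the learner issues at most $km^2+(m-1)n+\frac32(s-1)n$ queries and commits at most $2kn(m-1)/s$ errors.*

(b) *With $s_t=r_t=m_{t-1}$, it issues at most $km^2+\frac52(m-1)n$ queries and commits at most $2kn\log m$ errors.*

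*Proof.* Charge the Narrow queries of round $i$ to $u_i$, and charge a splitting query $x_t(\alpha,z)$ to $z$. Round $t$ has at most $\Delta_t$ splits. So $u_i$ is charged at most $(m_i-1)+\sum_{i<t\le n}\Delta_t\le m-1$ times. By Lemma 5.3, spot checks and pair tests add at most $\frac32(s_t-1)$ expected queries in round $t$, and completion adds at most $km^2$ overall. This proves both query bounds.

Round 1 has no errors. For (a), sum Lemma 5.2(a) using $N_t\le2kn$ and $\sum_t\Delta_t\le m-1$. For (b), no round has more than $N_t$ errors, and $\min\{1,z\}\le\log(1+z)$ for $z\ge0$. Hence
$$e_t\le2kn\min\{1,\Delta_t/m_{t-1}\}\le2kn\log(m_t/m_{t-1}),$$
and the sum telescopes. ∎

Our main theorem removes the surcharge that grows with $n$. If $g$ of the $m$ classes have yet to appear, then every classification so far has cost at least $g$ fewer queries than the allowance of $m-1$. By Lemma 5.4, these savings pay for guarding against the missing classes.

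**Theorem 5.6 (Main Theorem).** *Given $m$, the parameters can be chosen so that, for every $n$ and every $(n,m)$-instance,*
$$\mathbb E[\text{queries}]\le km^2+(n-1)(m-1),\qquad \mathbb E[\text{errors}]\le\min\{432,\,2(m-1)\}\cdot kn.$$

*Proof.* Set $\theta=0$ and $s_2=r_2=1$. For $T=2,4,8,\dots$, let *epoch $T$* consist of rounds $T+1,\dots,2T$. Throughout epoch $T$ use
$$s_t=r_t=1+\lfloor g_T/72\rfloor,\qquad\text{where } g_T=\max\{m-m_T,\,0\}.$$
We consider only epochs with $T<n$, and truncate the last one at round $n$. The increments $\Delta_t$ in epoch $T$ then sum to at most $g_T$.

*Queries.* Condition on the first $T$ rounds. Phase II is entered at most $g_T$ times in epoch $T$. By Lemma 5.3(b), the expected number of pair tests in the epoch is at most $g_T^2/144$. By Lemmas 5.3(b) and 5.4, the expected cost of spot checks, pair tests and splitting in the epoch is at most
$$\frac32\cdot\frac{g_T}{72}\,T+2T\sqrt{\frac{8g_T^2}{144}}=\left(\frac1{48}+\frac{\sqrt2}{3}\right)Tg_T\le\frac{Tg_T}{2}.$$
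Since $m_t$ is nondecreasing,
$$\frac{Tg_T}{2}\le\sum_{T/2<t\le T}(m-m_{t-1}).$$
The ranges $T/2<t\le T$ are disjoint subsets of $\{2,\dots,n\}$. Adding the Narrow and completion queries from Lemma 5.3, we obtain
$$\mathbb E[\text{queries}]\le km^2+\mathbb E\sum_{t=2}^n\bigl[(m_{t-1}-1)+(m-m_{t-1})\bigr]=km^2+(n-1)(m-1).$$

*Errors.* Lemma 5.2(a) with $s_t\ge1$ gives the bound $2(m-1)kn$. For the other bound, rounds 1 and 2 together have at most $3k$ errors. In epoch $T$ we have $s_t>g_T/72$ and $N_t\le2k\min\{2T,n\}$. By Lemma 5.2(a), the epoch has at most $144k\min\{2T,n\}$ expected errors. If $T^*<n$ is the last epoch, then
$$\sum_T\min\{2T,n\}\le(2T^*-4)+n\le3n-4.$$
The total is at most $3k+144k(3n-4)\le432kn$. ∎

We have not optimized the constant $432$. For small $m$, Theorem 5.5 gives the more useful improvement.

A positive threshold $\theta$ lets the learner operate far below the cost of the Conservative Learner. Define the *truncated* learner to be the variant that releases the all-zero guess, without further queries, in round 1 and in place of Phase II. It is also successful, by Proposition 3.1.

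**Theorem 5.7.** *Let $4\le b\le m\le n$ and $\ell=\log m/\log b$. The parameters can be chosen so that the following bounds hold in expectation on every $(n,m)$-instance.*

(a) *The Skeptical Learner issues at most $2km^2+5nb\ell$ queries and commits at most $3kn^2/b$ errors.*

(b) *The truncated learner issues at most $5nb\ell$ queries and commits at most $kn^2/b+2kmn$ errors.*

*Proof.* Take $\theta=b^{-1/2}$, $s_t=\lceil3b\ell\rceil$ and $r_t=\lceil bm/n\rceil$. Note that $\ell\ge1$.

Since $1+\log m/\log(1/\theta)\le3\ell$ and $\sum_{t\le n}N_t=kn^2$, the first terms in Lemma 5.2(b) sum to at most $kn^2/b$. The second terms sum to at most $2kn^2/b$. The truncated learner has the same errors on line 7. Its other errors occur in at most $m$ rounds, with at most $2kn$ in each.

In each round, Narrow issues at most $\sqrt b\,\ln m=\ell\sqrt b\,\ln b\le b\ell$ queries, and there are at most $\frac32b\ell$ spot checks in expectation. This completes (b).

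For (a), the expected number of pair tests is at most $P=bm^2/(2n)$. They cost $2P\le bn$ queries. By Lemma 5.4, splitting costs at most $2m\sqrt{bn}\le m^2+bn$. Together with completion, the total is at most $km^2+m^2+\frac92nb\ell$. ∎

## 6 Optimality of the Skeptical Learner

Fix $k\ge1$, $m\ge3$ and $n\ge4m$. Consider all successful randomized learners that issue at most $Q$ queries in expectation on every $(n,m)$-instance. Let $\mathrm{Err}(Q)$ be the infimum of their worst-case expected number of errors. The learners may know $n$ and $m$, and may use unlimited computation.

### 6.1 Lower Bounds

Each lower bound uses a random digraph whose vertices $1,2,3,\dots$ are presented in that order. The digraph is independent of the learner's coins, so a bound on the average number of errors also holds for some fixed instance. Three of the four constructions rest on the next lemma.

**Lemma 6.1.** *Fix $G_{t-1}$. Let $Z_1,\dots,Z_L\subseteq R_t$ be disjoint sets of size at least $D$, with union $Z$. Let $x$ be a profile that vanishes on $Z$, and let $0<p\le\frac12$. Suppose that $x_t=x$ with probability $1-p$, and that otherwise $x_t=x+\mathbf 1_{Z_j}$ for a uniform $j$. Let $q$ be the expected number of queries in $Z$ made before the guess of round $t$. Then the expected number of errors of that guess in $Z$ is at least*
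$$pD\left(1-\frac{q}{(1-p)L}\right).$$

*Proof.* By linearity we may fix the learner's coins. Let $q_0$ and $f_0$ count its queries and errors in $Z$ when $x_t=x$. Let $f_j$ count its errors in $Z$ when $x_t=x+\mathbf 1_{Z_j}$.

At least $L-q_0$ of the sets $Z_j$ are not queried when $x_t=x$. For each such $j$, the learner makes the same guess on $x$ and on $x+\mathbf 1_{Z_j}$, so $f_0+f_j\ge D$. Since $1-p\ge p$, the expected number of errors is at least
$$\frac pL\sum_{j=1}^L(f_0+f_j)\ge pD\left(1-\frac{q_0}{L}\right).$$
Finally, $q\ge(1-p)q_0$. ∎

**Theorem 6.2.**

(a) *If $n\le Q\le kn^2/51$, then $\mathrm{Err}(Q)\ge kmn^2/(2^{14}Q)$.*

(b) *If $0<\varepsilon\le1$, $n\ge4m/\varepsilon$ and $Q\le(1-\varepsilon)(m-1)n$, then $\mathrm{Err}(Q)\ge\varepsilon^3kn^2/(32m)$.*

(c) *If $b$ is a positive integer with $b+1\le m/2$, and $Q\le \dfrac{nb\log m}{32\log(b+1)}$, then $\mathrm{Err}(Q)\ge kn^2/(48b)$.*

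(d) *If $Q\le km^2/32$, then $\mathrm{Err}(Q)\ge kmn/96$.*

*Proof.* Each digraph has only the edges described. In (a), (c) and (d), the first $h=\lfloor n/2\rfloor\ge n/3$ vertices are *objects* and the next $n-h\ge n/2$ are *subjects*. Put $d=\lfloor(m-1)/2\rfloor\ge m/4$.

*(a)* Let $L=\lceil16Q/n\rceil$, so that $L\le17Q/n\le kh$. We choose disjoint blocks of objects, and $L$ disjoint rectangles $A\times B$ in which $A\subseteq\Sigma$ and $B$ is a block. Each rectangle will have size at least $D=kh/(4L)$.

- If $L\le h$, take $L$ blocks of size $\lfloor h/L\rfloor$, and take $A=\Sigma$.
- If $L>h$, take singleton blocks. Put $c=\lceil L/h\rceil\le\min\{k,2L/h\}$, and let $A$ range over $c$ disjoint sets of $\lfloor k/c\rfloor$ rights. Keep $L$ of these $ch$ rectangles.

Call a subject *active* if fewer than $d$ earlier subjects have edges. With probability $p=d/(2n)$, an active subject picks a uniform rectangle $A\times B$ and receives the rights $A$ over the objects $B$. At most $d$ subjects and $d$ blocks have edges, so there are at most $2d+1\le m$ classes.

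The expected number of subjects with edges is at most $pn=d/2$. By Markov's inequality, each subject is active with probability at least $\frac12$. So at least $n/4$ subjects are active in expectation. Whether $u_t$ is active is determined by $G_{t-1}$. Summing Lemma 6.1 over the active rounds shows that the expected number of errors is at least
$$pD\left(\frac n4-\frac{2Q}{L}\right)\ge\frac{pDn}8=\frac{dkh}{64L}\ge\frac{kmn^2}{4\cdot3\cdot64\cdot17\,Q}\ge\frac{kmn^2}{2^{14}Q}.$$

*(b)* Let $w=\lfloor\varepsilon n/(4(m-1))\rfloor\ge\varepsilon n/(8m)$. The first $(m-1)w\le\varepsilon n/4$ vertices form blocks $B_1,\dots,B_{m-1}$ of size $w$, indexed modulo $m-1$. Each later vertex independently joins a uniform block with probability $p=\varepsilon/2$, and is otherwise isolated. Every member of $B_j$ has all rights over every member of $B_{j+1}$. There are at most $m$ classes. There are no loops, since $m-1\ge2$.

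In a later round, let $Z_j$ consist of the requests from $u_t$ to $B_{j+1}$ and from $B_{j-1}$ to $u_t$. These $m-1$ sets are disjoint and have size at least $2kw$. Apply Lemma 6.1 with $x=0$ to each of the at least $(1-\varepsilon/4)n$ later rounds. Since $(1-\varepsilon)/(1-p)\le1-\varepsilon/2$, the expected number of errors is at least
$$2kwp\left[\left(1-\frac\varepsilon4\right)n-\left(1-\frac\varepsilon2\right)n\right]\ge\frac{\varepsilon^3kn^2}{32m}.$$

*(c)* Here $m\ge4$, so
$$c=\left\lfloor\frac{\log(m/2)}{\log(b+1)}\right\rfloor\ge\frac{\log m}{4\log(b+1)}.$$
Hence $Q\le ncb/8$. Also $cb\le(b+1)^c\le m/2\le h$. From the objects, form $c$ groups of $b$ blocks, each block of size $w=\lfloor h/(cb)\rfloor\ge n/(6cb)$. Independently for each subject and each group, with probability $\frac12$ the subject receives all rights over a uniform block of that group. There are at most $cb+(b+1)^c\le m$ classes, the isolated vertices included.

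For each subject and group, condition on all other choices and apply Lemma 6.1 with $L=b$, $D=kw$ and $p=\frac12$. Different applications concern disjoint sets of requests. The expected number of errors is therefore at least
$$\frac{kw}2\left(\frac{cn}2-\frac{2Q}b\right)\ge\frac{kwcn}8\ge\frac{kn^2}{48b}.$$

*(d)* Form $d$ blocks of $w=\lfloor h/d\rfloor\ge n/(6d)$ objects each. For each of the first $d$ subjects, each right and each block, an independent fair bit decides whether the subject has that right over the whole block. There are at most $2d+1\le m$ classes.

Call a bit *inspected* if one of its $w$ requests is queried before the guess in its subject's round. Fix the learner's coins and all other bits. Whether the bit is inspected does not depend on its value. If it is not inspected, neither does the guess, and the bit causes $w/2$ errors on average. Of the $kd^2$ bits, at most $Q\le kd^2/2$ are inspected in expectation. This leaves at least $wkd^2/4\ge kmn/96$ expected errors. ∎

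These bounds account for each term of Theorem 5.6. By (b), lowering the coefficient $m-1$ makes the errors quadratic in $n$. By (a), a budget of $O(mn)$ forces $\Omega(kn)$ errors when $n$ is large. By (d), an error bound of $o(kmn)$ requires $\Omega(km^2)$ queries.

### 6.2 The Trade-off

**Theorem 6.3.** *Let $k\ge1$, $m\ge3$, $0<\varepsilon\le1$ and $n\ge4m/\varepsilon$. Put $\lambda=2+Q/(n\log m)$. Then $\mathrm{Err}(Q)$ has the following order. The implied constants are absolute in rows 1 and 2, and depend only on $\varepsilon$ in rows 3 and 4.*

| Row | Budget | $\mathrm{Err}(Q)$ |
|---|---|---|
| 1 | $(m-1)n+2km^2\le Q\le kn^2/51$ | $\Theta(kmn^2/Q)$ |
| 2 | $(m-1)n\le Q\le km^2/32$ | $\Theta(kmn)$ |
| 3 | $4km^2\le Q\le(1-\varepsilon)(m-1)n$ | $\Theta\bigl(kn^2/(\lambda\log\lambda)\bigr)$ |
| 4 | $Q\le\min\{km^2/32,\ (1-\varepsilon)(m-1)n\}$ | $\Theta\bigl(kn^2/(\lambda\log\lambda)+kmn\bigr)$ |

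*Proof.* *Row 1.* The lower bound is Theorem 6.2(a). If $Q\le4mn$, the upper bound follows from Theorem 5.6. Otherwise
$$Q-(m-1)n-km^2\ge\tfrac12\bigl(Q-(m-1)n\bigr)\ge\tfrac38Q.$$
So the learner of Theorem 5.5(a) with $s=1+\lfloor Q/(4n)\rfloor$ respects the budget. It commits at most $8kmn^2/Q$ errors in expectation.

*Row 2.* The lower bound is Theorem 6.2(d). The truncated learner with $\theta=0$ and $s_t=r_t=1$ issues at most $(m-1)n$ queries. It errs only in round 1 and on novel vertices, so it commits at most $2kmn$ errors.

*Rows 3 and 4, upper bounds.* If $\lambda<2^{20}$, always release the all-zero guess. This uses no queries and causes at most $kn^2$ errors.

Otherwise let $b=(\lambda\log\lambda)/20\ge\lambda$. We have $\lambda\le2Q/(n\log m)\le2m/\log m$. Hence $\log\lambda\le2\log m$ and $4\le b\le m$. Moreover,
$$\frac{5nb\log m}{\log b}\le\frac{n\lambda\log m}{4}\le\frac Q2.$$
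Theorem 5.7(a) now gives row 3, and Theorem 5.7(b) gives row 4.

*Rows 3 and 4, lower bounds.* Let $b=\lceil2^{10}\lambda\log\lambda\rceil$. Since $\lambda\ge2$, we have $b+1\le2^{10}\lambda^2$ and $\log(b+1)\le12\log\lambda$. Thus $b/\log(b+1)\ge32\lambda$, and $Q$ meets the budget condition of Theorem 6.2(c).

If $b+1\le m/2$, that part gives $\Omega(kn^2/b)$ errors. If not, then $m<2(b+1)$, and Theorem 6.2(b) gives $\Omega(\varepsilon^3kn^2/b)$ errors. In row 4, Theorem 6.2(d) supplies the term $kmn$. ∎

## 7 Related Work

### 7.1 Domain-Based Policies

The closest work is that of Zhang and Fong [13]. The protocol, the success criteria, the notion of a novel vertex and classification with $m-1$ queries are theirs. Their classifier adapts the decision trees of Kearns and Vazirani [10]. Their earlier paper [14] develops digraph summaries and studies the offline mining of policies from logs. We keep their protocol and cost measures, and add only the use of coins.

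### 7.2 Query Learning and Online Prediction

Phase I is assembled from known ideas. Testing a hypothesis on random examples goes back to Angluin [1]. Prediction by majority is the halving algorithm [12]. Spending membership queries to reduce the number of mistakes was studied by Bshouty, Goldman, Hancock and Matar [3]. Query bounds of the shape $b\log m/\log b$ occur in the work of Hegedüs [8]. Stopping at a random time, as in (2), is an online-to-batch conversion used by Helmbold and Warmuth [9].

Lemma 6.1 is a weighted form of the familiar difficulty of telling the empty concept from the singletons [1, 6]. Goldman, Rivest and Schapire [7] give mistake bounds for binary relations with few row types. Label-efficient prediction [4] trades queries against mistakes. In both of those settings labels are predicted one at a time. Here all the permissions of an entity are deployed together, so feedback on one of them cannot prevent errors on the others.

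### 7.3 Adaptive Matrix Completion and Twin Classes

Krishnamurthy and Singh [11] and Balcan and Zhang [2] sample a few entries of each arriving column. They read the whole column if the sample shows that it is new. Our spot checks follow the same plan. Their guarantees assume an incoherent column space, which an access control matrix need not have. Reading every novel profile in full would also cost up to $\Theta(kmn)$ queries here. Phase II, Lemma 5.4 and the schedule in Theorem 5.6 avoid that cost.

A random representative of a two-valued set disagrees in expectation with at most twice as many members as the minority has. We use this estimate for light splits. Dreier and Kuske [5] use it for twin classes in computing Welzl orders.

## 8 Conclusion and Future Work

Random checking lowers the errors of policy administration from $O(kmn)$ to $O(kn)$ without changing the leading term of the administration cost. No deterministic strategy achieves this. When the organization is large, no strategy can lower that leading term without committing quadratically many errors.

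Several questions remain. (1) Theorem 5.6 uses an upper bound on the number of domains. Without one, Theorem 5.5(b) loses a factor $\log m$ in errors, and we do not know how much of this loss is necessary. (2) Theorem 6.3 does not describe the transitions near the budgets $km^2$, $(m-1)n$ and $kn^2$. (3) The trade-off may change if an HTQ reports only some of the errors.
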